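# Logarithmic state dimension reduction of recurrent equilibrium networks and the cost of preserving robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent equilibrium network (REN) carries a certificate of contraction and of an incremental integral quadratic constraint (IQC). This article studies how many states an accurate reduced model needs, in the worst case, if it must keep such a certificate. Let the given REN be certified at rate $\alpha$, and require the same IQC at rate $(1+\delta)\alpha\le1$, with $0<\delta\le1$. Any $M$ samples of the nonlinear response are reproduced exactly by a certified REN with $O(\delta^{-2}\log M)$ states and at most $M$ neurons, whatever the original size. For every non-vacuous IQC, at least two inputs and $M\ge(2/\delta)^{16}$, this order is optimal up to an absolute constant among all models with a quadratic incremental storage function. For an $\ell_2$-gain bound, with $\alpha$ and the number of inputs fixed, $O(\delta^{-2}\log^2(1/\varepsilon))$ states give error $\varepsilon$ from rest for all unit-amplitude inputs. Projection in the metric of the certificate needs $\exp\Theta(\log^2(1/\varepsilon))$ states. The reduced RENs have a new, full equilibrium layer, which can be larger than the original one.

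## I. INTRODUCTION

Learned dynamical models are often much larger than their input-output behavior seems to require. When such a model is part of a feedback loop, a smaller replacement is useful only if it retains the properties on which the closed-loop analysis rests.

For *recurrent equilibrium networks* (RENs) [2], these properties are contraction and an incremental *integral quadratic constraint* (IQC), both certified by one matrix inequality. Shakib [1] showed that this inequality survives every state projection that is orthogonal in the metric of the certificate. The subspace in [1] is chosen by an $h_2$ iteration on the linear block, and the error in the nonlinear response is left open. Related results for Lur'e-type systems [3], [4] also reduce only the linear block. They do not tell us *how many states any certified reduction needs*, or whether projection comes close to that number.

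This article links these questions to Euclidean dimension reduction. In one direction, a Johnson–Lindenstrauss embedding [5] of the visited states yields a certified reduced REN. In the other, every accurate certified reduction of a suitable REN contains an almost isometric embedding of a prescribed set of unit vectors. The obstacle to this converse is that a system with few inputs could simply store its recent inputs. The RENs constructed here prevent that: they release almost all incremental input energy through the output, so too little is left to store the input.

Let $\delta$ be the relative margin between the certified rate of the given REN and the rate required of the reduced one. The contributions are:

- **Optimal response matching.** Order $O(\delta^{-2}\log M)$ suffices to reproduce $M$ response samples with the same IQC. It is also necessary for models with quadratic storage, if the IQC is non-vacuous, there are at least two inputs, and $M\ge(2/\delta)^{16}$.
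- **Error bounds for all bounded inputs.** For a gain bound and a start from rest, a polylogarithmic order in $1/\varepsilon$ gives error $\varepsilon$ whenever $\delta>0$. For $\delta=0$ and a fixed rate and number of inputs, the worst-case order is $\varepsilon^{-2}\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$.
- **Limits of projection.** For a gain bound, the projection of [1] with the supplied certificate and the best subspace has worst-case orders $\Theta(M)$ and $\exp\Theta(\log^2(1/\varepsilon))$ for these two tasks.

Several ingredients are borrowed. Cohen et al. [6] combined the Johnson–Lindenstrauss lemma with Kirszbraun's extension theorem [7] to approximate static sets stably. Cuchiero et al. [8] applied random projections to contracting state equations, without an IQC. Lemma 1 is an equilibrium-layer version of the explicit Kirszbraun interpolants in [9]–[11]. The counting argument in Lemma 4 is due to Larsen and Nelson [12]. The covering estimate in Lemma 5 is standard for fading-memory systems [13]. The idea of treating a coarse net exactly and only the residual at random goes back to Makovoz [14].

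Section II states the problem and Section III the results. Section IV constructs the worst-case example, and Section V concludes. The remaining proofs are in the appendix.

**Notation:** The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^\top Px$. The vectors $e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_{\mathcal S}$ is the indicator vector of a set $\mathcal S$. The symbol $\Delta$ denotes a difference between two solutions or samples. The letters $C,c$ denote positive absolute constants that may change from line to line. An $r$-net of a set is a subset within distance $r$ of each of its points. Two volume bounds in $k$-dimensional normed spaces are used: an $r$-separated subset of a ball of radius $r_0$ has at most $(1+2r_0/r)^k$ points, and a maximal such subset is an $r$-net with at least $(r_0/r)^k$ points.

## II. Recurrent equilibrium networks

### A. Model class

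A REN with $n$ states, $q$ neurons, $m$ inputs and $p$ outputs is given by

$$
\begin{bmatrix}x_{t+1}\\ v_t\\ y_t\end{bmatrix}
=\underbrace{\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}}_{K}
\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix}+\beta,\qquad w_t=\sigma(v_t). \tag{1}
$$

The activation $\sigma$ acts entrywise, and $D_{11}$ may be full. The *order* is $n$.

**Assumption 1.** All difference quotients of $\sigma$ lie in $[0,1]$.

The given REN may have any such activation. The RENs constructed below can use any prescribed one that is also nonconstant and bounded below, for example ReLU or tanh.

### B. Conditions for contraction and robustness

A triple $(Q,S,R)$ with $Q\preceq0$ and $R=R^\top$ defines the supply rate $s(u,y)=y^\top Qy+2u^\top Sy+u^\top Ru$.

**Definition 1.** A REN is *certified at rate* $\alpha\in(0,1]$ for $(Q,S,R)$ if there are $P\succ0$ and a diagonal $\Lambda\succ0$ such that

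$$
\alpha^2|x|_P^2-|x^+|_P^2+s(u,y)+2w^\top\Lambda(w-v)>0 \tag{2}
$$

for all $(x,w,u)\ne0$, where $(x^+,v,y)=K(x,w,u)$.

This is the robustness matrix inequality of [1], [2], written as a quadratic form.

**Theorem 1** ([2, Theorem 1])**.** *A REN certified at rate $\alpha$ is well-posed, contracts with a rate below $\alpha$, and satisfies the incremental IQC defined by $(Q,S,R)$.*

A certified REN can thus be written as $x^+=f(x,u)$, $y=g(x,u)$. It has a unique equilibrium for $u=0$, called its *rest state*. Assumption 1 gives $\Delta w^\top\Lambda(\Delta w-\Delta v)\le0$, so (2) implies

$$
|\Delta f|_P^2\le\alpha^2|\Delta x|_P^2+s(\Delta u,\Delta g), \tag{3}
$$

with strict inequality if $(\Delta x,\Delta u)\ne0$. The lower bounds apply to the following larger class.

**Definition 2.** A *model with quadratic storage* at rate $\alpha$ is any pair of maps $(f,g)$ that satisfies (3) for some $P\succ0$.

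Throughout, the triple is *feasible*: there is a matrix $D$ with $s(u,Du)>0$ for all $u\ne0$. Every certified REN provides such a matrix, namely $D_{22}$. The triple is *non-vacuous* if $s$ takes a negative value. Gain bounds and passivity are non-vacuous.

If $Q\prec0$, completing the square gives

$$
s(u,y)=|L_uu|^2-|L_y(y-D_0u)|^2, \tag{4}
$$

where $L_y=(-Q)^{1/2}$, $D_0=-Q^{-1}S^\top$, and $L_u=(R-SQ^{-1}S^\top)^{1/2}$ is invertible by feasibility. Each such triple is therefore the unit gain bound $(-I,0,I)$ in other variables.

### C. The reduction problem

The given REN is certified at rate $\alpha<1$, with time constant $\tau=1/(1-\alpha)$. The reduced REN must be certified for the same triple at rate

$$\bar\alpha=(1+\delta)\alpha\le1,\qquad 0\le\delta\le1.$$

This includes the setting of [1]. Since (2) is strict, a REN certified at rate $\bar\alpha$ is also certified at some smaller rate $\alpha$, and $\delta$ measures this margin.

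Two notions of accuracy are considered.

*Matching.* A *data set* of size $M$ consists of finitely many finite solutions of the REN, with $M$ time steps in total. Each step is a *sample* $(x,u,x^+,y)$. A model *matches* the data if it produces the same outputs from the same inputs. It may choose its initial states, but must use the same one for solutions that share an initial state.

*Uniform error.* This is the supremum of $|y_t-\hat y_t|$ over all $t\ge0$ and all input sequences with $\sup_t|u_t|\le1$, both models starting from rest.

## III. State dimension reduction for RENs

### A. A robustness-preserving embedding

The reduction rests on two lemmas. The first realizes any strictly dissipative set of samples by a certified REN.

**Lemma 1.** *Let $\alpha\in(0,1]$. Suppose that every two of $M$ distinct quadruples $(x_i,u_i,x_i^+,y_i)$, with states in $\mathbb R^k$, satisfy*

$$|\Delta x^+|^2<\alpha^2|\Delta x|^2+s(\Delta u,\Delta y). \tag{5}$$

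*Then there is a REN with $k$ states and $M$ neurons, certified at rate $\alpha$ with $P=I$, such that $f(x_i,u_i)=x_i^+$ and $g(x_i,u_i)=y_i$ for all $i$.*

Appendix A proves this and gives the ReLU weights in closed form.

**Lemma 2** ([5])**.** *For $N\ge2$ points in a Euclidean space and $\eta\in(0,1]$, there is a linear map $G$ into $\mathbb R^k$, with $k\le C\eta^{-2}\log N$, such that $|\zeta|\le|G\zeta|\le(1+\eta)|\zeta|$ for every difference $\zeta$ of two of the points.*

A suitably scaled Gaussian matrix has this property with probability at least $1/2$. The following algorithm therefore needs neither training nor semidefinite programming.

> **Algorithm 1.** *Input:* a REN with certificate $P$, a data set, and $\delta>0$.
>
> 1. Use Lemma 2 to find a matrix $\Phi$ such that every difference $\zeta$ of two states in the data satisfies
> $$|\zeta|_P/(1+\delta)\le|\Phi\zeta|\le|\zeta|_P. \tag{6}$$
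> 2. Replace each distinct sample by $(\Phi x,u,\Phi x^+,y)$.
> 3. Apply Lemma 1 to these samples at rate $\bar\alpha$.
>
> *Output:* a reduced REN, to be started from $\Phi x_0$.

**Theorem 2.** *Let $\delta>0$. For any REN certified at rate $\alpha$ for $(Q,S,R)$ and any data set of size $M\ge2$, Algorithm 1 returns a REN that matches the data and is certified at rate $\bar\alpha$ for the same triple. It has at most $C\delta^{-2}\log M$ states and at most $M$ neurons.*

*Proof.* The data contain at most $2M$ states, which gives the order. For two distinct samples, (3) and (6) yield

$$
|\Phi\Delta x^+|^2\le|\Delta x^+|_P^2<\alpha^2|\Delta x|_P^2+s(\Delta u,\Delta y)\le\bar\alpha^2|\Phi\Delta x|^2+s(\Delta u,\Delta y).
$$

Hence Lemma 1 applies. By induction, $\hat x_t=\Phi x_t$ and $\hat y_t=y_t$ along every solution in the data. ∎

If the data include one period of a periodic solution, then $\Phi x_t$ is a periodic solution of the reduced REN. By contraction, both RENs have the same steady-state response to that input.

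### B. Optimality of the order

The main result shows that no other method or architecture with quadratic storage does better in the worst case.

**Theorem 3.** *Let $(Q,S,R)$ be feasible and non-vacuous, and let $\delta>0$. In each case below, there are a REN certified at rate $\alpha$ and a data set of size at most $M$, generated from rest, such that every matching model with quadratic storage at rate $\bar\alpha$ has order $\hat n$ bounded as stated.*

1. *If $m\ge2$ and $M\ge(2/\delta)^{16}$, then $\hat n\ge c\,\delta^{-2}\log M$.*
2. *If $m=1$, $\delta\le c$ and $M\ge\delta^{-17}$, then $\hat n\ge c\,\delta^{-2}/\log(1/\delta)$.*

The proof uses the example of Section IV and is completed in Appendix B. Taking $\bar\alpha=1$, so that $\delta=1/(\alpha\tau)$, covers the case in which no particular contraction rate is required.

**Corollary 1.** *Let the triple be feasible and non-vacuous, $m\ge2$, $\alpha\ge1/2$ and $M\ge(2\tau)^{16}$. The worst-case order needed to match $M$ samples by a REN certified for the same IQC is $\Theta(\tau^2\log M)$, with absolute constants.*

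**Remark 1.** This cost comes entirely from the IQC. If only contraction is required, one state matches any data set generated from rest. Label the inputs in the data by distinct positive integers $\iota(u)$, and put $\hat x^+=\alpha_0\hat x+\iota(u)$ and $\hat x_0=0$, with $\alpha_0\in(0,\alpha)$ transcendental. The state then determines the input history. The resulting samples satisfy (5) for $(-\nu I,0,I/\nu)$ with $\nu$ small, so Lemma 1 applies.

### C. Error bounds for all bounded inputs

Let $(Q,S,R)=(-I,0,I)$. By (4), the results transfer to every $Q\prec0$, with inputs weighted by $L_u$ and errors by $L_y$. Define $n^*(\varepsilon,\delta)$ as the least $k$ such that every REN certified at rate $\alpha$, of any size, is within uniform error $\varepsilon$ of a REN of order at most $k$ certified at rate $\bar\alpha$.

**Theorem 4.** *Let $0<\varepsilon\le1/2$.*

1. *If $0<\delta\le(1-\alpha)/2$, then $n^*(\varepsilon,\delta)\le Cm\tau\,\delta^{-2}\log^2(\tau/\varepsilon)$.*
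2. *If $m\ge2$, $\delta>0$ and $\varepsilon\le(\alpha\delta/2)^{32}$, then $n^*(\varepsilon,\delta)\ge cm\,\delta^{-2}\log(1/\varepsilon)$.*
3. *For fixed $\alpha$ and $m\ge1$, there are $c_1,c_2>0$ such that, for all small $\varepsilon$,*
$$
\varepsilon^{-2}e^{-c_2\sqrt{\log(1/\varepsilon)}}\le n^*(\varepsilon,0)\le\varepsilon^{-2}e^{-c_1\sqrt{\log(1/\varepsilon)}}.
$$

*The upper bounds use at most $\exp(Cm\tau\log^2(\tau/\varepsilon))$ neurons. The lower bounds hold for all reduced models with quadratic storage at rate $\bar\alpha$, from any initial state.*

The proof is in Appendix C. None of these bounds depends on $n$, $q$ or $p$. Larger margins are covered by item 1, because $n^*$ is nonincreasing in $\delta$. In item 3, the worst-case REN necessarily depends on $\varepsilon$, since each individual REN has a positive margin.

### D. Limits of projection

The method of [1] picks a matrix $V$ of full column rank and sets $W^\top=(V^\top PV)^{-1}V^\top P$. In coordinates with $P=I$, the reduced REN, viewed in the original state space, is

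$$\hat x_{t+1}=\Pi f(\hat x_t,u_t),\qquad\hat y_t=g(\hat x_t,u_t),\qquad\hat x_0=\Pi x_0, \tag{7}$$

where $\Pi$ is the orthogonal projector onto the range of $V$.

**Theorem 5.** *Let $(Q,S,R)=(-I,0,I)$. Take the worst case over all RENs supplied with a certificate $P$ at rate $\alpha$, and the best choice of $V$ in (7).*

1. *The order needed to match $M\ge2$ samples lies between $M/4$ and $2M$.*
2. *For fixed $\alpha$ and $m$, and $x_0$ the rest state, the order needed for uniform error $\varepsilon$ is $\exp\Theta(\log^2(1/\varepsilon))$ as $\varepsilon\to0$.*

The proof is in Appendix D. At a fixed margin, the worst-case gap between projection and the optimum is therefore exponential, however the subspace is selected. Projection does keep the original neurons, whereas Theorems 2 and 4 replace them.

## IV. A worst-case example

The idea is simplest with two inputs and two time steps. Relative to a reference experiment, the REN first receives one of $N$ points on the unit circle. It responds with the output $\sqrt{1-\theta^2}$, where $\theta$ is small. Any model with the same gain is then left with a state increment of length at most $\theta$. The REN uses this increment to store $\theta z_i$, where $z_i$ is an arbitrary unit vector attached to the $i$-th point. The second input names an index $j$, and the REN outputs $\theta|z_i-z_j|$. A reduced model must therefore keep all these distances without lengthening the vectors.

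The next lemma makes this precise and lets each index be read over $T$ steps.

**Lemma 3.** *Let $(Q,S,R)=(-I,0,I)$, $mT\ge2$, $0<\theta\le1/2$ and $N\le(2\theta)^{1-mT}$. Let $z_1,\dots,z_N$ be unit vectors, $\varepsilon\ge0$, and*

$$\omega>128\,T\alpha^{-2T}\varepsilon/\theta^2 .$$

*There are experiments starting from the zero state, with $|u_t|\le1$ and $2TN^2+T$ steps in total, that have the following properties.*

1. *Their distinct samples, together with the zero sample, satisfy (5). By Lemma 1, they are responses from rest of a REN certified at rate $\alpha$.*
2. *If a model of order $k$ with quadratic storage at rate $\bar\alpha$ reproduces their outputs within $\varepsilon$ from a common initial state, then there are $\zeta_1,\dots,\zeta_N\in\mathbb R^k$ with*

$$
|\zeta_i|^2\le1+\frac{(1+\delta)^{2T-2}-1}{\theta^2}+\omega,\qquad
(1+\delta)^{2T}|\zeta_i-\zeta_j|^2\ge|z_i-z_j|^2-\omega. \tag{8}
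$$

*Proof. Step 1: normalized experiments.* Choose $N$ points that are $2\theta$-separated in the unit ball of $\mathbb R^{mT-1}$, and lift them to the upper unit hemisphere. This gives $2\theta$-separated unit vectors $\chi_i\in\mathbb R^{mT}$, which are read as input words of length $T$.

The normalized state $\tilde x$ consists of a buffer in $\mathbb R^{mT}$ and a store, both initially zero. Experiment $(i,j)$ applies $\chi_i$ and then $\chi_j$:

- At $t=T-1$, the buffer is cleared, the store is set to $\theta z_i$, and the output is $\sqrt{1-\theta^2}$.
- At $t=2T-1$, the whole state is cleared and the output is $\theta|z_i-z_j|$.
- At every other step, the input is copied into the next buffer slot and the output is zero.

Only the first output channel is used. A reference experiment has length $T$, and all its normalized signals are zero.

At each common time, any two experiments satisfy

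$$|\Delta\tilde x_{t+1}|^2+|\Delta\tilde y_t|^2\le|\Delta\tilde x_t|^2+|\Delta\tilde u_t|^2. \tag{9}$$

Copying steps give equality. At $t=T-1$, both sides equal $1$ when exactly one experiment is the reference. Otherwise, (9) reads $\theta^2|z_i-z_{i'}|^2\le|\chi_i-\chi_{i'}|^2$, which holds by separation. At $t=2T-1$, the right side is $\theta^2|z_i-z_{i'}|^2+|\chi_j-\chi_{j'}|^2$. The left side is at most the first term if $j=j'$, and at most $4\theta^2$ otherwise.

*Step 2: time-invariant realization.* Put $\kappa=1/(32T)$, take $\alpha_0\in(0,\alpha)$, and define

$$
x_t=\frac{\kappa\alpha_0^t}{\alpha}\tilde x_t,\qquad
u_t=8\kappa(t+1)e_1+\kappa\alpha_0^t\tilde u_t,\qquad
y_t=\frac{\kappa\alpha_0^{t+1}}{\alpha}\tilde y_t .
$$

Then $|u_t|\le1$, and the offset in $u_t$ acts as a clock. For distinct samples at the same time, (5) follows from (9) and $\alpha_0<\alpha$. For samples at different times, or when one is the zero sample, $|\Delta u|\ge6\kappa$ while $|(\Delta x^+,\Delta y)|\le4\kappa$. This proves item 1.

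*Step 3: the reduced states.* Use coordinates in which the storage matrix of the reduced model is $I$. Set

$$\xi_t=\frac{\alpha\hat x_t}{\kappa\alpha_0^t},\qquad \upsilon_t=\frac{\alpha\hat y_t}{\kappa\alpha_0^{t+1}},\qquad \lambda=\frac{\alpha^2}{\alpha_0^2},\qquad \varepsilon'=32T\alpha_0^{-2T}\varepsilon.$$

Then $|\upsilon_t-\tilde y_t|\le\varepsilon'$, and (3) at rate $\bar\alpha$ becomes

$$|\Delta\xi_{t+1}|^2+|\Delta\upsilon_t|^2\le\lambda\big((1+\delta)^2|\Delta\xi_t|^2+|\Delta\tilde u_t|^2\big). \tag{10}$$

Since $|\Delta\tilde y_t|\le1$, we also have $|\Delta\upsilon_t|^2\ge|\Delta\tilde y_t|^2-4\varepsilon'$.

Let $\theta\zeta_i$ be the difference between $\xi_T$ in experiment $(i,j)$ and $\xi_T$ in the reference. It does not depend on $j$. Iterating (10) over the first $T$ steps, with $\Delta\xi_0=0$ and $|\chi_i|=1$, gives

$$\theta^2|\zeta_i|^2+1-\theta^2-4\varepsilon'\le\lambda^T(1+\delta)^{2T-2}.$$

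Experiments $(i,j)$ and $(j,j)$ have equal inputs in their last $T$ steps. Iterating (10) there gives

$$\theta^2|z_i-z_j|^2-4\varepsilon'\le\lambda^T(1+\delta)^{2T}\theta^2|\zeta_i-\zeta_j|^2.$$

As $\alpha_0\to\alpha$, $\lambda$ tends to $1$ and $4\varepsilon'/\theta^2$ tends to a limit below $\omega$. Hence (8) holds for $\alpha_0$ close enough to $\alpha$. This choice does not depend on the reduced model. ∎

## V. CONCLUSIONS

The number of states needed for a certified reduction of a REN can be bounded independently of its size, and it is governed by the margin in the contraction rate. For matching sufficiently many samples with at least two inputs, the worst-case order is $\Theta(\delta^{-2}\log M)$ for every non-vacuous IQC. For gain bounds and a positive margin, a polylogarithmic order gives uniform accuracy, while projection can need exponentially more states.

Three questions remain open. The first two bounds of Theorem 4 differ by a factor of roughly $\tau\log(\tau/\varepsilon)$. The optimal dependence on $M$ for a single input is not determined. Finally, it is not shown that these orders are attainable with an acyclic layer, or without adding neurons.

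## APPENDIX

### A. Proof of Lemma 1

Replace $Q$ by $Q-\nu I$ with $\nu>0$ small. Feasibility and the finitely many strict inequalities (5) persist, and (2) for the new triple implies (2) for the old one. So assume $Q\prec0$, and use (4) to define

$$a=(\alpha x,\,L_uu),\qquad b=(x^+,\,L_y(y-D_0u)).$$

The data satisfy $|b_i-b_j|<|a_i-a_j|$ for $i\ne j$. It suffices to find an equilibrium layer that maps $a_i$ to $b_i$ and whose linear part makes

$$|a|^2-|b|^2+2w^\top\Lambda(w-v)$$

positive definite in $(a,w)$. This form is (2) with $P=I$, so the equilibrium is then unique by Theorem 1.

Let $\mathbf A$ and $\mathbf B$ have columns $a_i$ and $b_i$, and put $h_i=|a_i|^2-|b_i|^2$. Define $Z_{ii}=0$ and

$$Z_{ij}=\tfrac14\big(|a_i-a_j|^2-|b_i-b_j|^2\big)-\eta\qquad(i\ne j),$$

with $\eta>0$ so small that these entries are positive. Set $\kappa=\eta+|h|^2/(8\eta)$.

*ReLU activation.* Take $\Lambda=I$ and define $v$ and $b$ by

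$$w-v=(Z+\mathbf A^\top\mathbf A+\kappa\mathbf 1\mathbf 1^\top)w-\mathbf A^\top a-\kappa\mathbf 1,\qquad b=\mathbf Bw. \tag{11}$$

For $a=a_i$, the choice $w=e_i$ gives $v=e_i-Ze_i$. Hence $w=\sigma(v)$ and $b=b_i$. Expanding the squares in $Z$ gives

$$2w^\top Zw=(h^\top w)(\mathbf 1^\top w)-|\mathbf Aw|^2+|\mathbf Bw|^2-2\eta(\mathbf 1^\top w)^2+2\eta|w|^2.$$

The quadratic form is therefore

$$
\begin{aligned}
\Psi(a,w)&=|a-\mathbf Aw|^2+2\eta|w|^2+(h^\top w)(\mathbf 1^\top w)+\frac{|h|^2}{4\eta}(\mathbf 1^\top w)^2\\
&\ge|a-\mathbf Aw|^2+\eta|w|^2,
\end{aligned}
$$

which is positive definite.

*Other activations.* Let $\sigma_0=\inf\sigma$, and choose $v^*$ with $\sigma_1=\sigma(v^*)-\sigma_0>0$. For $\lambda>0$, put $v^i=v^*e_i-Ze_i/\lambda$ and $w^i=\sigma(v^i)$. Let $W_\lambda$ have columns $(w^i-\sigma_0\mathbf 1)/\sigma_1$, and let $Z_\lambda$ have columns $\lambda(w^i-v^i)$. As $\lambda\to0$, $W_\lambda\to I$ and $Z_\lambda\to Z$.

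With $\bar w=W_\lambda^{-1}(w-\sigma_0\mathbf 1)/\sigma_1$, replace (11) by

$$\lambda(w-v)=(Z_\lambda+\mathbf A^\top\mathbf A+\kappa\mathbf 1\mathbf 1^\top)\bar w-\mathbf A^\top a-\kappa\mathbf 1,\qquad b=\mathbf B\bar w.$$

For $a=a_i$, this is solved by $(v^i,w^i)$, and $b=b_i$. With $\Lambda=(\lambda/\sigma_1)I$, the quadratic form converges to $\Psi(a,w/\sigma_1)$. It is thus positive definite for small $\lambda$. ∎

### B. Proof of Theorem 3

A geometric lemma is needed first. Its counting step follows [12].

**Lemma 4.** *Let $0<\mu\le1$ and $N\ge\max\{2,\mu^{-8}\}$. There are unit vectors $z_1,\dots,z_N$ such that, if $\zeta_1,\dots,\zeta_N\in\mathbb R^k$ satisfy*

$$|\zeta_i|^2\le1+\mu,\qquad(1+\mu)^2|\zeta_i-\zeta_j|^2\ge|z_i-z_j|^2-\mu, \tag{12}$$

*then $k\ge c\mu^{-2}\log N$.*

*Proof.* If $\mu>1/336$, take the $z_i$ orthonormal. The $\zeta_i$ are then $1/2$-separated in a ball of radius $\sqrt2$. Hence $N\le7^k$, which suffices.

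Otherwise, put

$$d=\lfloor(336\mu)^{-2}\rfloor,\qquad\varrho=d^{-1/2},\qquad J=\lfloor\sqrt N/2\rfloor\ge d^2.$$

To each tuple $(\mathcal S_1,\dots,\mathcal S_{J^2})$ of $d$-element subsets of $\{1,\dots,J\}$, attach the unit vectors $\pm e_i$ and $\pm\varrho\mathbf 1_{\mathcal S_j}$ in $\mathbb R^J$. Repeat vectors as needed to obtain $N$ of them.

Suppose (12) holds, and put $E_{ij}=\zeta_i^\top\zeta_j-z_i^\top z_j$. From (12), $|\zeta_i-\zeta_j|^2\ge|z_i-z_j|^2-9\mu$, so $E_{ij}\le6\mu$ for all $i,j$. Let $i'$ be an index with $z_{i'}=-z_i$. Then

$$|\zeta_i+\zeta_{i'}|^2=E_{ii}+2E_{ii'}+E_{i'i'}\le24\mu,$$

and by the Cauchy–Schwarz inequality,

$$E_{ij}+E_{i'j}+E_{ij'}+E_{i'j'}=(\zeta_i+\zeta_{i'})^\top(\zeta_j+\zeta_{j'})\ge-24\mu.$$

It follows that $|E_{ij}|\le42\mu\le\varrho/8$.

Round the images of $e_1,\dots,e_J$ to a fixed $\varrho/16$-net of the ball of radius $2$ in $\mathbb R^k$. Use them as the rows of a matrix $Y$. There are at most $(65J)^{kJ}$ possible matrices. Applying $Y$ to the image of $\varrho\mathbf 1_{\mathcal S_j}$ gives a point within $\varrho/4$ of $\varrho\mathbf 1_{\mathcal S_j}$ in the maximum norm.

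For fixed $Y$, such points for distinct subsets are $\varrho/2$-separated in a ball of radius $5\varrho/4$ in the range of $Y$. So each $Y$ is compatible with at most $6^k$ subsets. The number of tuples for which (12) is solvable in $\mathbb R^k$ is therefore at most

$$(65J)^{kJ}6^{kJ^2}\le390^{kJ^2}.$$

The total number of tuples is at least $(J/d)^{dJ^2}\ge J^{dJ^2/2}$. Hence some tuple admits no solution for any $k<(d\log J)/12$. Finally, $d\ge c\mu^{-2}$ and $\log J\ge(\log N)/3$. ∎

*Proof of Theorem 3.* Let $m'=\min\{m,2\}$. By feasibility and non-vacuity, $s$ has at least $m'$ positive eigenvalues and one negative eigenvalue. So there is an injective linear map $\mathcal J:\mathbb R^{m'}\times\mathbb R\to\mathbb R^m\times\mathbb R^p$ with

$$s(\mathcal J(u',y'))=|u'|^2-|y'|^2.$$

Apply Lemma 3 with $m'$ inputs, one output and $\varepsilon=0$, and map each input-output pair by $\mathcal J$. All incremental supply values are unchanged. Thus (5) still holds, and Lemma 1 gives the required REN. For the same reason, a matching model satisfies (10) along these experiments, with $\upsilon=\tilde y$. Hence (8) holds.

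For item 1, take

$$T=1,\qquad N=\lfloor\sqrt{(M-1)/2}\rfloor,\qquad\theta=1/(2N),\qquad\omega=\mu=\delta.$$

Then $N\ge\max\{2,\delta^{-8}\}$, and (8) is exactly (12). With the vectors of Lemma 4, the order is at least $c\delta^{-2}\log N\ge c\delta^{-2}\log M$.

For item 2, take

$$T=\lceil8\log_2(1/\delta)\rceil+1,\quad\theta=\tfrac14,\quad N=2^{T-1},\quad\omega=\delta T,\quad\mu=65\delta T.$$

For small $\delta$, we have $\mu\le1$, $(1+\delta)^{2T}\le1+4\delta T$ and $2TN^2+T\le\delta^{-17}$. So (8) implies (12), and $N\ge\delta^{-8}\ge\mu^{-8}$. Lemma 4 gives an order of at least $c\delta^{-2}/T$. ∎

### C. Proof of Theorem 4

Choose coordinates in which $P=I$ and the rest state is $0$. Let $U$ be the unit ball of $\mathbb R^m$, and let $X$ be the set of states reachable from rest with inputs in $U$. For $r\le1$, let $U_r$ be an $r$-net of $U$ that contains $0$ and has at most $(3/r)^m$ points.

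**Lemma 5.** *For $0<r\le1/2$, the set $X$ has an $r$-net $X_r$ that contains $0$ and satisfies $\log\#X_r\le Cm\tau\log^2(\tau/r)$.*

*Proof.* Put $h=r/\sqrt{2\tau}$ and $T=\lceil\tau\log(1/h)\rceil$, so that $\alpha^T\le h$. Let $X_r$ consist of the states reached from rest by words of length $T$ over $U_h$. It has at most $(3/h)^{mT}$ points.

Given any input word, pad it with leading zeros if needed. Round its last $T$ entries to $U_h$ and set the earlier ones to zero. By (3), the final state changes by at most $\sqrt{\tau(h^2+\alpha^{2T})}\le r$. ∎

*Upper bounds.* Let $0\le\delta\le(1-\alpha)/2$, so that $1-\bar\alpha\ge1/(2\tau)$. Put $r=\varepsilon/(20\tau)$ and fix a positive $\eta\in[\delta,1]$. Let $\mathcal E$ be a subspace within distance $\rho$ of every point of $X$. Write $\Pi_0$ for the orthogonal projector onto $\mathcal E$, and $\Pi_1=I-\Pi_0$.

Set $\mathcal Y=X_r\cup f(X_r\times U_r)\subset X$. Let $G$ be the map of Lemma 2 for the points $\Pi_1\mathcal Y$ and the distortion $\eta$. Define

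$$\Phi\zeta=\frac{(\Pi_0\zeta,\ G\Pi_1\zeta)}{1+\delta},\qquad H=\Pi_0+\frac{1+\delta}{1+\eta}\,\Pi_1.$$

The range of $\Phi$ lies in a Euclidean space of dimension

$$\hat n\le\dim\mathcal E+Cm\tau\,\eta^{-2}\log^2(\tau/\varepsilon). \tag{13}$$

For differences $\zeta$ of points of $\mathcal Y$, and for $x\in\mathcal Y$, the definitions give

$$\frac{|\zeta|}{1+\delta}\le|\Phi\zeta|\le2|\zeta|,\qquad|\Phi H\zeta|\le|\zeta|,\qquad|\Phi(I-H)x|\le(\eta-\delta)\rho. \tag{14}$$

The last bound uses $0\in\mathcal Y$. By (14) and the strict form of (3), the samples

$$\big(\Phi x,\ u,\ \Phi Hf(x,u),\ g(x,u)\big),\qquad(x,u)\in X_r\times U_r,$$

satisfy (5) at rate $\bar\alpha$. Lemma 1 gives a certified REN with $\#X_r\cdot\#U_r$ neurons, which is within the stated bound. Its rest state is $0$.

To bound the error, round each $u_t$ to $\bar u_t\in U_r$. Starting from $\bar x_0=0$, choose $\bar x_{t+1}\in X_r$ within distance $r$ of $f(\bar x_t,\bar u_t)$. Applying (3) to both RENs and using (14) gives

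$$
\begin{aligned}
|x_{t+1}-\bar x_{t+1}|&\le\alpha|x_t-\bar x_t|+2r,\\
|\hat x_{t+1}-\Phi\bar x_{t+1}|&\le\bar\alpha|\hat x_t-\Phi\bar x_t|+3r+(\eta-\delta)\rho.
\end{aligned}
$$

These distances are thus at most $2\tau r$ and $6\tau r+2\tau(\eta-\delta)\rho$, respectively. Comparing both outputs with $g(\bar x_t,\bar u_t)$ yields

$$|y_t-\hat y_t|\le10\tau r+2\tau(\eta-\delta)\rho=\varepsilon/2+2\tau(\eta-\delta)\rho. \tag{15}$$

For item 1, take $\mathcal E=\{0\}$, $\rho=\sqrt\tau$ and $\eta=\delta$.

For item 3, put $L=\log(1/\varepsilon)$ and $\rho=e^{-c_1\sqrt L}$. If $c_1=c_1(\alpha,m)$ is small enough, Lemma 5 gives $\#X_\rho\le1/\varepsilon$ for all small $\varepsilon$. Take $\mathcal E=\operatorname{span}X_\rho$ and $\eta=\varepsilon/(4\tau\rho)$. The error (15) is then at most $\varepsilon$, and (13) gives

$$\hat n\le\varepsilon^{-1}+Cm\tau^3\rho^2\varepsilon^{-2}\log^2(\tau/\varepsilon)\le\varepsilon^{-2}e^{-c_1\sqrt L}$$

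for all small $\varepsilon$.

*Lower bounds.* Both follow by using the vectors of Lemma 4 in Lemma 3. For item 2, take

$$T=1,\qquad\theta=\varepsilon^{1/4}/2,\qquad N=\lfloor\varepsilon^{-(m-1)/4}\rfloor,\qquad\omega=\mu=\delta.$$

The assumption on $\varepsilon$ gives $512\alpha^{-2}\sqrt\varepsilon<\delta$ and $N\ge\max\{2,\delta^{-8}\}$, so both lemmas apply. The order is at least $c\delta^{-2}\log N\ge cm\delta^{-2}L$.

For item 3, take

$$T=\lceil\sqrt L\rceil+1,\quad\theta=\tfrac12e^{-8\sqrt L},\quad N=\lfloor\varepsilon^{-8}\rfloor,\quad\omega=\mu=129\,T\alpha^{-2T}\varepsilon/\theta^2.$$

Then $N\le(2\theta)^{1-mT}$. For small $\varepsilon$, also $2\varepsilon\le\mu\le\varepsilon e^{O(\sqrt L)}\le1$, and hence $N\ge\mu^{-8}$. Since $\delta=0$, (8) implies (12). The order is at least $c\mu^{-2}\ge\varepsilon^{-2}e^{-c_2\sqrt L}$. ∎

### D. Proof of Theorem 5

Only the first input and output channels are used in the examples below.

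*Item 1.* If the range of $V$ contains the at most $2M$ states of the data, then (7) matches the data.

For the lower bound, put $N=\lfloor M/2\rfloor$ and $r=1/(2N)$. The zero sample and the samples

$$(0,\ j/N,\ re_j,\ 0),\qquad(re_j,\ 0,\ 0,\ 0.9\alpha r),\qquad j=1,\dots,N,$$

satisfy (5). Lemma 1 realizes them by a REN with $P=I$ and $g(0,0)=0$. The displayed samples form $N$ solutions of length two. Along the $j$-th, (7) gives $\hat x_1=r\Pi e_j$, so $|\hat y_1|\le\alpha r|\Pi e_j|$. Matching requires $|\Pi e_j|\ge0.9$ for all $j$. Hence $\hat n=\operatorname{trace}\Pi\ge0.81N\ge M/4$.

*Item 2, upper bound.* Let the range of $V$ be spanned by the net of Lemma 5, taken in the untranslated coordinates. Then $\hat x_0=x_0$ and

$$|x_{t+1}-\hat x_{t+1}|\le|(I-\Pi)x_{t+1}|+\alpha|x_t-\hat x_t|\le r+\alpha|x_t-\hat x_t|.$$

The output error is at most $\tau r$. Take $r=\varepsilon/\tau$.

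*Item 2, lower bound.* Fix $k\ge1$, and put $a=\alpha/4$, $T=\lceil\sqrt{\log(2k)}\rceil$ and $r=a^{2T}$. The box $\prod_{l=1}^T[-a^l,a^l]$ contains $N\ge a^{-T^2}\ge2k$ grid points $\pi_j$ that are $2r$-separated. Define

$$\psi(\xi)=\sum_{j=1}^N\max\{0,\,r-|\xi-\pi_j|\}\,e_j.$$

This map is $1$-Lipschitz because the open balls of radius $r$ around the $\pi_j$ are disjoint.

For $x=(\xi,z,h)\in\mathbb R^T\times\mathbb R^N\times\mathbb R$, let $\zeta$ be the nearest point to $a\,(u,\xi_1,\dots,\xi_{T-1},\psi(\xi))$ in the ball of radius $1/2$. Define

$$f(x,u)=\big(\zeta,\sqrt{1-|\zeta|^2}\big),\qquad g(x,u)=a|x|.$$

Then $|\Delta f|^2+|\Delta g|^2\le4a^2(|\Delta x|^2+|\Delta u|^2)$, so (3) holds strictly with $P=I$. From rest, the restriction to the ball of radius $1/2$ is never active. Thus $\xi$ reaches every point of the box, and $z$ reaches every $are_j$.

Suppose that (7), with $\operatorname{rank}\Pi\le k$, has uniform error $\varepsilon_0$ for this system. Since $|x_t|=1$, we have $|\hat x_t|\ge1-\varepsilon_0/a$. Both $x_0$ and all values of $f$ are unit vectors. By Pythagoras, each projection in (7) therefore removes a vector of length at most $\sqrt{2\varepsilon_0/a}$. Contraction gives

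$$|x_t-\hat x_t|\le\tau\sqrt{2\varepsilon_0/a}.$$

The $z$-components of the range of $\Pi$ form a subspace of $\mathbb R^N$ of dimension at most $N/2$. By the trace argument of item 1, some $e_j$ is at distance at least $1/\sqrt2$ from it. Hence $ar/\sqrt2\le\tau\sqrt{2\varepsilon_0/a}$, that is,

$$\varepsilon_0\ge a^{4T+3}/(4\tau^2). \tag{16}$$

It remains to replace $(f,g)$ by a REN. Apply Lemma 1 to its samples on a $\nu$-net of $\{|x|\le2\}\times U$ that includes the rest state with zero input. The resulting REN has $P=I$ and the same rest state, and it is within $2\nu$ of $(f,g)$ on that set. For $\nu\le1/2$, the REN and all its projections remain in $\{|x|\le2\}$. By contraction, their outputs are within $4\tau\nu$ of those of $(f,g)$ and its projections, uniformly in $\Pi$.

For small $\nu$, every projection of order at most $k$ thus has error at least half the right side of (16), which is $\exp(-O(\sqrt{\log(2k)}))$. Error $\varepsilon$ therefore requires $\log k\ge c_\alpha\log^2(1/\varepsilon)$ for some $c_\alpha>0$ and all small $\varepsilon$. ∎
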